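# Tighter Bounds for Approximate Proportionality in Online Fair Division

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online allocation of indivisible goods to $n$ agents when the only advance information is each agent's maximum item value (MIV). Choo et al. showed that this information yields a $1/n$-approximation to proportionality up to one good (PROP1) against an adaptive adversary, and Neoh and Teh raised the factor to $19/30$. We give a deterministic algorithm that guarantees $7/10$-PROP1 for every $n$, and $3/4$-PROP1 for all sufficiently large $n$. The algorithm tests the whole distribution of the agents' slacks by solving one scalar differential equation. We also show that no online algorithm guarantees $5/6$-PROP1 when $n\ge 5000$. The previous upper bound, proved for two agents, exceeded $0.9999$.

## 1 Introduction

Platforms that route advertisements, computing jobs or donations must assign each item before they see the next one. Online fair division asks what can still be promised to each participant. A natural target is PROP1, under which every agent reaches her proportional share after adding one good to her bundle.

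Without information about the future, an adaptive adversary rules out every constant approximation to PROP1 (Neoh and Teh, 2026; Du and Sun, 2026). One number per agent changes this. The main theorem of Choo et al. (2025) gives $1/n$-PROP1 when each agent's largest value for a single good is known. Du and Sun (2026) improved the factor to $1/2$. Independently, Neoh and Teh (2026) obtained $19/30\approx0.633$, the best guarantee we are aware of. On the negative side, Du and Sun showed that the factor cannot exceed $1-1/(64\cdot518)$ for two agents.

How much proportionality do MIV predictions actually provide? We narrow the answer from both sides.

### 1.1 Our Contributions and Paper Outline

**1. Better guarantees with MIV predictions (Section 3).** We give a deterministic algorithm that is $7/10$-PROP1 for every $n\ge2$ (Theorem 3.3). With a different parameter function, it is $3/4$-PROP1 for all sufficiently large $n$ (Theorem 3.4). It does not need to know the number of goods. Both guarantees extend to one-sided prediction error (Corollary 3.5).

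**2. Limits of MIV predictions (Section 4).** For $n\ge5000$, an adaptive adversary can force a violation of $5/6$-PROP1 (Theorem 4.1). The optimal factor for large $n$ therefore lies in $[3/4,\,5/6]$. We do not determine its exact value.

Complete proofs are in the appendix.

## 2 Preliminaries and Related Work

There are $n\ge2$ agents with nonnegative additive valuations $v_1,\dots,v_n$. The goods of a finite set $G$ arrive one at a time. When a good arrives, its values are revealed and it is permanently given to one agent. Agent $i$'s bundle is $A_i$. An *adaptive adversary* chooses each good, and when to stop, after seeing all earlier assignments.

Throughout, $h=1/n$, $t_+=\max\{t,0\}$, and $\mathbf e_i$ is the $i$th unit vector.

### 2.1 Fairness Notions

**Definition 2.1 ($\alpha$-PROP1).** An allocation is $\alpha$-PROP1 if every agent $i$ with $A_i\ne G$ has a good $g\notin A_i$ such that $v_i(A_i\cup\{g\})\ge\alpha\,v_i(G)/n$.

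### 2.2 Maximum Item Value (MIV) Predictions

Before any good arrives, the algorithm receives numbers $p_1,\dots,p_n$. They are *perfect* if $p_i=\max_{g\in G}v_i(g)$ for all $i$. They have *one-sided error* $\varepsilon\in[0,1)$ if each maximum lies in $[(1-\varepsilon)p_i,\,p_i]$.

An agent with $p_i=0$ is always satisfied. We rescale every other agent's values so that $p_i=1$.

### 2.3 Other Related Work

**Online fair division with predictions.** The three MIV algorithms above each control a sum of per-agent potentials. We keep the idea of Choo et al. (2025) of setting aside each agent's first maximum-valued good, and we use the resulting slack update in the form given by Neoh and Teh (2026). Our departure is the invariant imposed on the slacks. With known total values, exact PROP1 is achievable (Neoh, Peters and Teh, 2025). Chen (2026) studies unreliable predictions of those totals.

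**Other models.** Benadè et al. (2018) study additive envy, and Cohen, Teh and Wooldridge (2026) study oblivious adversaries. The budgets in our impossibility proof are inspired by threshold budgets in bidding games (Lazarus et al., 1999).

## 3 Better Guarantees with MIV Predictions

The algorithm maintains a slack $s_i$ for each agent, measuring her distance from a violation. A small slack is more dangerous when many other agents also have one, because each good helps only one of them. The following test captures this.

A *profile* is a smooth concave function $Y:[0,\infty)\to[0,\infty)$ with $Y(0)=0$, $Y'>0$ and $\sup Y>1$. Write $X=Y^{-1}$. For $s\in\mathbb R_{>0}^n$, let
$$M_s(x)=h\,|\{i:s_i\le x\}|.$$
The *curve* of $s$ is the continuous function $\xi_s$ that equals $x$ for $0\le x\le\min_i s_i$ and afterwards solves
$$\xi'(x)=1-\frac{M_s(x)}{Y(\xi(x))}. \tag{1}$$
Thus the curve climbs, and every agent it passes slows it down.

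**Definition 3.1 (Safe vector).** A vector $s$ is *safe* if its entries are positive and $\xi_s$ stays positive on all of $(0,\infty)$.

> **Algorithm 1** (target $\alpha$, profile $Y$)
>
> 1. Set $s_i\gets X(1)$ for every $i$.
> 2. When a good $g$ arrives:
>    - Set $z_i\gets0$ if $g$ is the first good that $i$ values at $1$, and $z_i\gets v_i(g)$ otherwise.
>    - Set $r\gets s-\alpha hz$.
>    - Choose an agent $k$ for whom $r+z_k\mathbf e_k$ is safe.
>    - Give $g$ to $k$ and set $s\gets r+z_k\mathbf e_k$.

We say that the algorithm is *stuck* if no such $k$ exists. Between consecutive slacks, (1) is separable, so a safety test needs $O(n)$ one-dimensional integrations and inversions. We treat real arithmetic as exact.

**Lemma 3.2.**

1. If $s$ is safe, then $Y(\xi_s)\ge M_s$ everywhere. In particular, $\min_i s_i\ge X(h)$.
2. If $s$ is safe and $s'\ge s$ coordinatewise, then $s'$ is safe.
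3. Suppose that the predictions are perfect, Algorithm 1 is never stuck, and
$$X(1)-X(h)\le1-\alpha h. \tag{2}$$
Then the returned allocation is $\alpha$-PROP1.

*Proof.* If $Y(\xi_s)<M_s$ at some point, then $\xi_s'$ is negative there and nonincreasing afterwards, so the curve reaches zero. This proves part 1. Raising slacks lowers $M_s$ and hence raises the solution of (1), which proves part 2.

For part 3, the initial vector is safe because its curve is $\min\{x,X(1)\}$. Hence the final vector is safe. Let $p_i=1$ and let $g^*$ be the first good that $i$ values at $1$. By part 1,
$$X(h)\le s_i=X(1)+v_i(A_i\setminus\{g^*\})-\alpha h\,(v_i(G)-1).$$
With (2), this gives $v_i(A_i\cup\{g^*\})\ge\alpha h\,v_i(G)$. That suffices whether or not $g^*\in A_i$. ∎

Our first result holds for every number of agents.

**Theorem 3.3.** For every $n\ge2$, there is a profile with which Algorithm 1, given perfect MIV predictions, returns a $\frac7{10}$-PROP1 allocation against every adaptive adversary.

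*Proof sketch.* Suppose that the algorithm is stuck. The curve of $r$ then lies below the lowest solution of its equation that stays positive. Raising one agent's slack speeds the curve up over an interval, and being stuck means that no agent's interval is long enough to close the gap.

We bound the length that each agent would need, which bounds her value $z_k$. These values turn out to be too small for the losses $\alpha hz$ to have opened the gap. The profile $Y(\xi)=2(1-e^{-\xi/(2c)})$, with a suitable $c$, makes both estimates explicit for every $n$. See Appendices A.1 and A.2. ∎

For many agents, a different profile does better.

**Theorem 3.4.** There is an $n_0$ such that the following holds for every $n\ge n_0$. With $X(N)=(4N+N^6)/5$ and perfect MIV predictions, Algorithm 1 returns a $\frac34$-PROP1 allocation against every adaptive adversary.

*Proof sketch.* The previous argument takes a separate worst case for each agent, but these cases cannot all occur together. We bound their total effect by the growth of a single function along the curve. See Appendix A.3. ∎

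Choo et al. (2025) prove that any $\alpha$-PROP1 algorithm for perfect predictions yields an $\frac{\alpha(1-\varepsilon)}{1-\alpha\varepsilon/n}$-PROP1 algorithm under a given one-sided error bound $\varepsilon$. Their transformation gives the following.

**Corollary 3.5.** Under one-sided error $\varepsilon\in[0,1)$, the factor $\frac{7n(1-\varepsilon)}{10n-7\varepsilon}$ is achievable for all $n\ge2$. The factor $\frac{3n(1-\varepsilon)}{4n-3\varepsilon}$ is achievable for all $n\ge n_0$.

## 4 Limits of MIV Predictions

**Theorem 4.1.** Let $n\ge5000$. There is an adaptive adversary, consistent with the perfect predictions $p_1=\dots=p_n=1$, against which every sequence of assignments ends in an allocation that is not $\frac56$-PROP1.

In particular, randomization does not help against this adversary.

*Proof sketch.* The adversary gives each agent a fictitious budget. Receiving a good costs one unit, and budgets otherwise earn interest. Values are chosen so that each agent's slack stays below a decreasing function of her budget. Total interest exceeds total payments, so some budget becomes large and its owner's slack becomes negative. See Appendix B. ∎

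## 5 Conclusion

MIV predictions give $7/10$-PROP1 for any number of agents, and the best factor for many agents lies between $3/4$ and $5/6$. Closing this gap is the main remaining question. We have not computed $n_0$, and we do not know whether $3/4$ is achievable for every $n$.

# Appendix

All differential equations below have piecewise constant coefficients. Their solutions are continuous, piecewise smooth, and smooth in the initial value. Identities between derivatives hold away from finitely many points. Tabulated bounds are evaluations of the stated formulas, rounded in the safe direction.

## A Omitted Proofs from Section 3

### A.1 Consequences of Being Stuck

Define
$$\psi(N)=Y'(X(N)),\qquad \kappa=\frac{Y'}{Y},\qquad \Pi(\xi)=\int_0^\xi Y,\qquad R=Y\circ\Pi^{-1}.$$
Concavity of $Y$ makes $\psi$ and $\kappa$ nonincreasing. Since $R'=\kappa\circ\Pi^{-1}$, the function $R$ is concave. In the variable $P=\Pi(\xi)$, equation (1) reads $P'=R(P)-M_s$.

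Suppose that $s$ is safe, $z\in[0,1]^n$, $r=s-\alpha hz$, and no vector $r+z_k\mathbf e_k$ is safe. Order the agents so that $r_1\le\dots\le r_n$. Fix a number $\Gamma$ with
$$\alpha<\Gamma<nX(h).$$
Then $r_1\ge X(h)-\alpha h>0$. Write $M=M_r$. In this subsection, a *solution* means a solution of (1) with this $M$.

**The lower and upper curves.** Let $\xi^-=\xi_r$. Let $\xi^+$ be the solution on $[r_1,\infty)$ that equals $X(1)$ from $r_n$ onwards.

When solved backwards on $[r_k,r_{k+1})$, the curve $\xi^+$ cannot cross the constant solution $X(kh)$. Hence it exists, is nondecreasing, and satisfies $M\le Y(\xi^+)\le1$. Any solution that stays positive forever is at least $X(1)$ beyond $r_n$, and therefore lies above $\xi^+$.

The vector $r$ is not safe, whereas $r+\alpha h\mathbf 1\ge s$ is. So the gap $d=\xi^+-\xi^-$ satisfies $0<d(r_1)\le\alpha h$. While $d\le h\Gamma$, we have $\xi^-\ge X(h)-h\Gamma>0$ and
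$$d'=M\left(\frac1{Y(\xi^-)}-\frac1{Y(\xi^+)}\right)\ge h\psi(1)\,d.$$
Thus there is a unique $x_*>r_1$ with $d(x_*)=h\Gamma$. Put $\nu=Y(\xi^+(x_*))\in[h,1]$. Both $x_*$ and $\nu$ are nondecreasing in $\Gamma$.

**The curves in between.** For $\gamma\in[0,\Gamma]$ and $x\in[r_1,x_*]$, let $\xi(x,\gamma)$ be the solution with $\xi(x_*,\gamma)=\xi^+(x_*)-h\gamma$. So $\gamma=0$ gives $\xi^+$ and $\gamma=\Gamma$ gives $\xi^-$. Define
$$N=Y(\xi),\qquad \nu_\gamma=N(x_*,\gamma),\qquad \rho=-\frac{\partial_\gamma\xi}{h},\qquad W(x,\gamma)=\exp\int_x^{x_*}\kappa(\xi(y,\gamma))\,dy.$$
Differentiating, with $\kappa$ evaluated at $\xi(x,\gamma)$, gives
$$\partial_xN=\kappa(N-M),\qquad \partial_xW=-\kappa W,\qquad \partial_x\rho=\kappa\rho\,\frac MN,\qquad NW\rho=\nu_\gamma. \tag{3}$$
The last identity follows from the other three and $W=\rho=1$ at $x_*$. In particular, $0<\rho\le1$. Concavity of $Y$ also gives
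$$0\le N(x,0)-N(x,\gamma)\le Y(h\Gamma)<h. \tag{4}$$

**Bridges.** For an agent $k$ with $r_k\le x_*$, her *bridge* is the function $\beta$ with
$$\beta(r_k)=\xi^-(r_k),\qquad \beta'=1-\frac{M-h}{Y(\beta)}.$$
Let $T_k$ be the first point at which $\beta$ meets $\xi^+$. The proof of Lemma A.1 shows that this point exists.

The curve of $r+(T_k-r_k)\mathbf e_k$ follows $\xi^-$, then $\beta$, then $\xi^+$, so this vector is safe. Therefore $z_k<T_k-r_k$. Define the weighted length
$$\chi_k=(T_k-r_k)\,W(r_k,\Gamma).$$
We bound it using the two functions
$$\ell(\gamma)=\int_0^\gamma\frac{\nu_t\,dt}{1-(\nu-\nu_t)/h},$$
$$B(x,\gamma)=\rho\,\psi(N)+\int_x^{x_*}\frac hM\,\bigl(\psi(N)-N\psi'(N)\bigr)\,\partial_y\rho\;dy. \tag{5}$$
In (5), the first term is evaluated at $(x,\gamma)$ and the integrand at $(y,\gamma)$. The denominator in $\ell$ is positive by (4).

**Lemma A.1.** Suppose that $U(\gamma)\ge\ell(\gamma)$ and $U'(\gamma)\ge\nu_\gamma+B(x,\gamma)U(\gamma)$ for all $\gamma\in[0,\Gamma]$ and $x\in[r_k,x_*]$. Then $\chi_k\le U(\Gamma)$.

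*Proof.* Until the bridge reaches $x_*$ or meets $\xi^+$, write $\beta(x)=\xi(x,\gamma(x))$. Subtracting the two differential equations gives $-h\rho\gamma'=h/N$. Hence
$$\frac{dx}{d\gamma}=-N\rho=-\frac{\nu_\gamma}{W}.$$
During this phase, $\gamma$ decreases from $\Gamma$ to some $\gamma_1\ge0$.

Suppose that $\gamma_1>0$, so that the bridge continues past $x_*$. There, let $D=\Pi(\xi^+)-\Pi(\beta)$ and define $t=t(x)$ by $D=h\int_0^t\nu_u\,du$. Then $t(x_*)=\gamma_1$. Since $R$ is concave and $\xi^+$ is nondecreasing,
$$h\nu_t\,t'=D'=R(\Pi(\xi^+))-R(\Pi(\xi^+)-D)-h\le\nu-\nu_t-h<0.$$
Integrating shows that the bridge meets $\xi^+$, with $T_k-x_*\le\ell(\gamma_1)$.

Now put $J(\gamma)=(T_k-x(\gamma))\,W(x(\gamma),\gamma)$ on $[\gamma_1,\Gamma]$. Whether or not $\gamma_1=0$, we have $J(\gamma_1)\le\ell(\gamma_1)$ and $J(\Gamma)=\chi_k$. Differentiation gives
$$J'=\nu_\gamma+\left(\kappa N\rho-\int_x^{x_*}h\rho\,\kappa'(\xi)\,dy\right)J.$$
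Here $\kappa N=\psi$, $-\kappa'=\psi(\psi-N\psi')/N^2$ and $\partial_y\rho=\rho M\psi/N^2$. So the bracket equals $B$. Thus $(U-J)'\ge B\,(U-J)$, and $U-J$ stays nonnegative. ∎

The next lemma uses the safety of $s$.

**Lemma A.2.** We have
$$\int_0^{\Gamma-\alpha}\nu_\gamma\,d\gamma\le\alpha h\sum_{k:\,r_k\le x_*}(\chi_k-1)_+.$$

*Proof.* Write $\delta=\alpha h$. Let $V(x)=1/W(x,\Gamma)$ on $[r_1,x_*]$ and $V(x)=1$ beyond $x_*$. The map $\phi(x)=x+\delta V(x)$ is increasing. Put
$$s'_k=r_k+\delta\max\{z_k,V(r_k)\}.$$
Then $s'\ge s$, so $s'$ is safe.

Let $y_*=x_*+\delta$. For $y\ge y_*$ we have $M_{s'}(y)=M(y-\delta)$. Hence $\xi_{s'}(\cdot+\delta)$ is a positive solution on $[x_*,\infty)$, and
$$\xi^+(x_*)\le\xi_{s'}(y_*). \tag{6}$$

On $[\phi(r_1),y_*]$, define $\zeta$ by $\zeta(\phi(x))=\xi^-(x)+\delta V(x)$. We have $V'=\kappa(\xi^-)V$, so concavity gives $Y(\zeta(\phi(x)))\le Y(\xi^-(x))\,\phi'(x)$. Therefore
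$$\zeta'(\phi(x))=1-\frac{M(x)}{Y(\xi^-(x))\,\phi'(x)}\ge1-\frac{M(x)}{Y(\zeta(\phi(x)))}.$$
The difference $\Delta=\Pi(\xi_{s'})-\Pi(\zeta)$ vanishes at $\phi(r_1)$. By concavity of $R$,
$$\Delta'(y)\le\kappa(\zeta(y))\,\Delta(y)+h\sum_{k:\,r_k\le x_*}\mathbf 1[\phi(r_k)\le y<s'_k].$$

Since $(1/\kappa)'=1-YY''/(Y')^2\ge1$, we have $\kappa(\zeta(\phi(x)))\,\phi'(x)\le\kappa(\xi^-(x))$. Consequently
$$\exp\int_{\phi(r_k)}^{y_*}\kappa(\zeta(y))\,dy\le W(r_k,\Gamma).$$
Grönwall's inequality now gives
$$\Delta(y_*)\le h\delta\sum_{k:\,r_k\le x_*}(z_k-V(r_k))_+\,W(r_k,\Gamma)\le h\delta\sum_{k:\,r_k\le x_*}(\chi_k-1)_+.$$
On the other hand, (6) gives
$$\Delta(y_*)\ge\Pi(\xi^+(x_*))-\Pi(\xi^-(x_*)+\delta)=h\int_0^{\Gamma-\alpha}\nu_\gamma\,d\gamma.\qquad∎$$

Both applications use the increasing convex function
$$C(a)=\int_0^1e^{at}\,dt=\frac{e^a-1}{a}$$
and the following comparison.

**Lemma A.3.** Let $\Lambda(0)=0$, with $\Lambda'$ positive and log-convex on $[0,\Gamma]$. Let $U(\gamma)=\Lambda'(0)\int_0^\gamma e^{at/\Gamma}dt$. If $U(\Gamma)\ge\Lambda(\Gamma)$, then $U\ge\Lambda$ on $[0,\Gamma]$.

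*Proof.* The function $\ln\Lambda'-\ln U'$ is convex and vanishes at $0$. So $\Lambda-U$ is first nonincreasing and then nondecreasing, and its maximum is at an endpoint. ∎

### A.2 Proof of Theorem 3.3

Let $\alpha=0.7$ and $Y(\xi)=2(1-e^{-\xi/(2c)})$, with $c$ taken from the following table. The last two rows are used in Step 4.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8–11 | $\ge12$ |
|---|---|---|---|---|---|---|---|---|
| $c$ | .77 | .75 | .737 | .731 | .728 | .726 | .723 | .7213 |
| $S_n\le$ | .0925 | .0664 | .0506 | .0425 | .0373 | .0335 | .0298 | .0295 |
| $\frac{c^2-\alpha^2}{2c\alpha}\ge$ | .0954 | .0690 | .0515 | .0433 | .0392 | .0364 | .0323 | .0299 |

These choices satisfy
$$2c\ln(2-h)\le1-\alpha h,\qquad c\bigl[1+(2-h)(\ln2-\tfrac12)\bigr]\le1,\qquad cC(\tfrac12)\le1\le cC(1). \tag{7}$$
For $n\le11$ this is direct substitution. For $n\ge12$, use $2c\ln2<1$ and $\ln(2-h)\le\ln2-h/2$.

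We have
$$X(N)=-2c\ln(1-N/2)>cN,\qquad \psi(N)=\frac{1-N/2}{c},\qquad \psi-N\psi'=\frac1c.$$
The first inequality in (7) is (2), so it remains to show that the algorithm is never stuck. Suppose that it is, and apply Appendix A.1 with $\Gamma=c$. Write $\tau=\gamma/(2c)\in[0,\frac12]$.

**Step 1: bounding $\ell$.** Let $\tilde\tau=(1-e^{-h\tau})/h<\frac12$. Then $(\nu-\nu_\gamma)/h=(2-\nu_\gamma)\tilde\tau$, so
$$\ell'(\gamma)=\frac{\nu_\gamma}{1-2\tilde\tau+\nu_\gamma\tilde\tau}.$$
This increases with $\nu_\gamma$, and is therefore largest when $\nu=1$. In that case it equals $1+(1-h)\frac{y}{1-y}$, where $y=(e^{h\tau}-1)/h$.

For $\tau>0$, we have $1/y\ge1/\tau-h/2$ and $(1-\tau)/\tau\ge1$. Hence $\frac{1-y}{y}\ge(1-\frac h2)\frac{1-\tau}{\tau}$. Since $1-h\le(1-h/2)^2$, we obtain $\ell\le\Lambda$, where
$$\Lambda(0)=0,\qquad \Lambda'(\gamma)=1+\Bigl(1-\frac h2\Bigr)\frac{\tau}{1-\tau}=\frac{1-h\tau/2}{1-\tau}.$$
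The function $\Lambda'$ is increasing and log-convex. The second inequality in (7) says that $\Lambda(c)\le1$.

**Step 2: bounding $B$.** For $x\in[r_k,x_*]$ we have $M\ge kh$, so (5) gives
$$cB\le\rho\Bigl(1-\frac N2\Bigr)+\frac{1-\rho}{k}\le1. \tag{8}$$
For $k\ge2$, put $q=\sqrt{2(k-1)h}$ and $L=\min\{\frac12,\frac q{1+q}\}$. We claim that
$$cB\le1-\nu_\gamma L. \tag{9}$$

If $\rho=1$, then $x=x_*$ and (9) follows from (8). Assume that $\rho<1$. By (3), $(N-kh)W$ is nonincreasing on $[r_k,x_*]$, so it is at least $\nu_\gamma-kh$. Substituting $W=\nu_\gamma/(N\rho)$ yields
$$\frac1{\rho N}\le u+\frac1{\nu_\gamma},\qquad\text{where } u=\frac{1-\rho}{\rho kh}.$$
Let $w_1=1/(u(k-1)h)$ and $w_2=2u$. Then (8) gives
$$1-cB\ge(1-\rho)\frac{k-1}{k}+\frac{\rho N}{2}\ge\frac1{w_1+\frac k{k-1}}+\frac1{w_2+\frac2{\nu_\gamma}}\ge\nu_\gamma\left(\frac1{w_1+2}+\frac1{w_2+2}\right).$$
The product $w_1w_2=4/q^2$ is fixed, so the last bracket is a monotone function of $w_1+w_2\in[4/q,\infty)$. It equals $q/(1+q)$ at the left endpoint and tends to $1/2$. This proves (9).

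**Step 3: bounding $\chi_k$.** First let $k=1$, and define
$$U_1(\gamma)=\frac{h\gamma}2+\Bigl(1-\frac h2\Bigr)c\,(e^{\gamma/c}-1).$$
This function satisfies $U_1'=1-h\tau+U_1/c$. Also $U_1\ge\Lambda$, because $e^{2\tau}-1\ge2\tau\ge\tau/(1-\tau)$. Convexity of $\Lambda$ gives $\gamma/c\ge\Lambda$. Concavity of $Y$ gives $\nu_\gamma\le\nu-h\gamma\psi(\nu)\le\nu(1-h\tau)$.

Hence $U=\nu U_1+(1-\nu)\gamma/c$ satisfies $U\ge\ell$ and $U'\ge\nu_\gamma+U/c$. By (8) and Lemma A.1,
$$(\chi_1-1)_+\le\nu\,\theta_1,\qquad\text{where }\theta_1=c\Bigl(e-1-\frac{(e-2)h}2\Bigr)-1>0. \tag{10}$$

Now let $k\ge2$. Put $L'=(1-\nu)/2+\nu L$. By (7), there is an $a_0\in[\frac12,1]$ with $cC(a_0)=1$. Let
$$a=\max\{a_0,\,1-L'\},\qquad U(\gamma)=\int_0^\gamma e^{at/c}\,dt.$$
Lemma A.3 gives $U\ge\Lambda$. Using $U\le2c$, $\nu_\gamma\le\nu$ and $L\le\frac12$, we get
$$\nu_\gamma+(1-\nu_\gamma L)\frac Uc\le1+\Bigl(1-\frac{1-\nu_\gamma}2-\nu_\gamma L\Bigr)\frac Uc\le1+(1-L')\frac Uc\le U'.$$
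By (9) and Lemma A.1, $\chi_k\le\max\{1,\,cC(1-L')\}$. Convexity of $C$ and $cC(\frac12)\le1$ now give
$$(\chi_k-1)_+\le\nu\,\theta(q),\qquad\text{where }\theta(q)=\Bigl(cC\Bigl(\frac1{1+q}\Bigr)-1\Bigr)_+. \tag{11}$$

**Step 4: the contradiction.** Since $\xi^+(x_*)\ge X(h)>ch$, concavity gives $\nu_\gamma\ge\nu(1-\gamma/c)$. Insert this, (10) and (11) into Lemma A.2, and cancel $\nu$. We obtain
$$\frac{c^2-\alpha^2}{2c\alpha}\le S_n:=h\theta_1+h\sum_{j=1}^{n-1}\theta\bigl(\sqrt{2jh}\bigr).$$
The table contradicts this inequality. It remains to justify the bounds on $S_n$.

For $n\le11$ they follow by substitution. Only the term $j=1$ of the sum can be nonzero for $n\le10$, and only $j=1,2$ for $n=11$.

For $n\ge12$, we have $h\theta_1\le h(0.2394-0.259h)\le0.0182$. The function $\theta$ is nonincreasing and convex. At $q=0,\,0.2,\,0.4,\,0.62$ it is at most $0.24,\,0.127,\,0.053,\,0$, respectively. Bounding it by the linear interpolation of these values gives
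$$h\sum_{j\ge1}\theta\bigl(\sqrt{2jh}\bigr)\le\int_0^\infty q\,\theta(q)\,dq\le0.0113.$$
So $S_n\le0.0295$. The algorithm is never stuck, and Lemma 3.2 completes the proof. ∎

### A.3 Proof of Theorem 3.4

Here $\alpha=3/4$ and $X(N)=(4N+N^6)/5$. We have $X(1)=1$ and $X(h)>0.8h$, so (2) holds and every $\Gamma\in(0.75,0.8]$ is admissible in Appendix A.1. Moreover,
$$\psi(N)=\frac5{4+6N^5},\qquad E:=-\frac{N\psi'}{\psi}=5-4\psi,\qquad \psi-N\psi'=\psi(6-4\psi)\le\frac94.$$
We first record three elementary inequalities. Put
$$f(N)=\frac N{\psi(N)}=0.8N+1.2N^6,\qquad F(t)=t(1-e^{-1/t}),\qquad b(E)=\frac{E^2}{4(7+3E)}.$$

**Lemma A.4.**

1. The ratio $F(f(N))/N$ is at least $0.752$ on $(0,0.84]$, at least $0.778$ on $[0.84,0.97]$, and at least $0.786$ on $[0.97,1]$.
2. If $N>0$ and $\psi(N)\ge7/12$, then $N\,C'(0.786\,\psi(N))\le0.65$.
3. If $0\le E\le8/3$, $\psi=(5-E)/4$ and $0\le\mu\le1$, then
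$$\psi\mu\bigl(E-(1+E)\mu\bigr)_+\le\mu\,b(E)+4\psi E\,b'(E)(1-\mu).$$

*Proof.* **Part 1.** The convex function $f$ lies above each tangent $f_t(N)=(0.8+7.2t^5)N-6t^6$. The function $F$ is increasing and concave. So it suffices to check $F(f_t(N))/N$ at the two endpoints of each interval below, taking the limit at $N=0$.

| Interval | $t$ | Lower bound at both endpoints |
|---|---|---|
| $(0,\,.44]$ | 0 | .7532 |
| $[.44,\,.55]$ | .50 | .7527 |
| $[.55,\,.61]$ | .58 | .7533 |
| $[.61,\,.70]$ | .64 | .7528 |
| $[.70,\,.84]$ | .75 | .7531 |
| $[.84,\,.90]$ | .86 | .7790 |
| $[.90,\,.97]$ | .93 | .7841 |
| $[.97,\,1]$ | 1 | .7864 |

**Part 2.** Regard $N$ as a function of $\psi\in[7/12,5/4)$. Then
$$\frac{d\ln N}{d\psi}=-\frac1{\psi(5-4\psi)}\le-0.64.$$
The function $C'$ is log-convex, so $C''/C'\le C''(1)/C'(1)=e-2$ on $[0,1]$. Since $0.786(e-2)<0.64$, the product decreases in $\psi$. At $\psi=7/12$ it equals $(16/21)^{1/5}C'(0.4585)<0.948\cdot0.683<0.65$.

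**Part 3.** The right side is nonnegative, and the case $E=0$ is trivial. For $E>0$, it suffices to show that
$$(1+E)\mu^2-\bigl(E+4Eb'-b/\psi\bigr)\mu+4Eb'\ge0.$$
By the AM–GM inequality, this follows from $E+4Eb'-b/\psi\le4\sqrt{E(1+E)b'}$. After multiplication by $(7+3E)/E$, that condition becomes
$$7+4E+u\le\sqrt{56+68E+12E^2},\qquad\text{where }u=\frac{E(28-10E)}{35+8E-3E^2}.$$
Equivalently, $u(14+8E+u)\le7+12E-4E^2$.

On $[0,8/3]$ we have $0\le u\le E(28-10E)/35$. We also have $u\le\frac12$, because $17E^2-48E+35$ has negative discriminant. It therefore suffices that
$$35(7+12E-4E^2)-E(28-10E)(14.5+8E)=245+14E-219E^2+80E^3\ge0.$$
This holds because the minimum of $80E^3-219E^2$ over $E\ge0$, attained at $E=1.825$, exceeds $-244$. ∎

Now suppose that the algorithm is stuck. All implied constants below are absolute.

**Step 1: choosing $\Gamma$.** Take $\Gamma=0.752$ if the resulting $\nu$ is at most $0.84$. Otherwise take $\Gamma=0.778$ if the resulting $\nu$ is at most $0.97$. Otherwise take $\Gamma=0.786$. Since $\nu$ is nondecreasing in $\Gamma$, Lemma A.4(1) gives
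$$\Gamma\nu\le F(f(\nu)). \tag{12}$$

We have $(\nu-\nu_\gamma)/h\le\frac54\gamma\le0.9825$, so $\ell(\gamma)\le58\nu\gamma$. Also $B\le\frac54+\frac94<4$. Lemma A.1 with $U=58\nu(e^{4\gamma}-1)/4$ shows that $\chi_k\le K\nu$ for an absolute constant $K$.

If $\nu\le1/K$, the right side of Lemma A.2 vanishes, which is impossible. Hence $\nu>1/K$.

**Step 2: reduction to the upper curve.** Put
$$\Lambda(\gamma)=\int_0^\gamma\frac{\nu\,dt}{1-t\psi(\nu)}=-f(\nu)\ln(1-\gamma\psi(\nu)).$$
Its derivative is log-convex, and (12) says that $\Lambda(\Gamma)\le1$. Since $(\nu-\nu_t)/h=t\psi(\nu)+O(h)$, we have $\ell\le(1+O(h))\Lambda$.

Define
$$a(x)=\Gamma\rho(x,0)\,\psi(N(x,0)),\qquad a_k=\max_{x\in[r_k,x_*]}a(x),$$
and let $\bar a$ solve $\nu\Gamma C(\bar a)=1$. These quantities are positive and $O(1)$. Moreover, $a(x_*)\le\bar a$, because
$$\nu\Gamma C(a(x_*))=\int_0^\Gamma\nu e^{t\psi(\nu)}dt\le\Lambda(\Gamma)\le1.$$

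Let $k\ge2$ and $x\in[r_k,x_*]$. Since $N(x,0)\ge kh$, inequality (4) gives $N(x,\gamma)\ge(1-1/k)N(x,0)$. Also $W(x,\gamma)\ge W(x,0)$ and $\nu_\gamma\le\nu$. By (3),
$$\rho(x,\gamma)\le\frac k{k-1}\,\rho(x,0).$$
The integral in (5) is at most $9/(4k)$, and $\psi$ is Lipschitz. Hence $\Gamma B(x,\gamma)\le a_k+O(1/k)$.

By Lemma A.3, we may therefore apply Lemma A.1 with
$$U(\gamma)=(1+O(h))\,\nu\int_0^\gamma\exp\Bigl(\bigl(\max\{a_k,\bar a\}+O(1/k)\bigr)\frac t\Gamma\Bigr)dt.$$
This gives
$$(\chi_k-1)_+\le\nu\Gamma\bigl(C(a_k)-C(\bar a)\bigr)_++O(1/k).$$
The same bound holds for $k=1$, since $\chi_1\le K$.

The left side of Lemma A.2 is $\nu(\Gamma-\alpha)-O(h)$. Dividing that lemma by $\alpha\nu\Gamma$, we obtain
$$\frac43\le\frac1\Gamma+S+O\Bigl(\frac{\log n}n\Bigr),\qquad\text{where }S=h\sum_{k:\,r_k\le x_*}\bigl(C(a_k)-C(\bar a)\bigr)_+. \tag{13}$$

**Step 3: bounding $S$.** In each case of Step 1, the upper bound on $\nu$ gives a lower bound on $\bar a$. This in turn gives a number $E_0\ge5-4\bar a/\Gamma$.

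| $\Gamma$ | $\nu\le$ | $\bar a\ge$ | $E_0$ | $1/\Gamma+0.65\,\Gamma\,b(E_0)\le$ |
|---|---|---|---|---|
| .752 | .84 | .855 | .46 | 1.3329 |
| .778 | .97 | .535 | 2.25 | 1.3320 |
| .786 | 1 | .460 | 2.66 | 1.3327 |

We claim that $S\le0.65\,\Gamma\,b(E_0)$. If $a<\bar a$ throughout $[r_1,x_*]$, then $S=0$. Otherwise, let $x_0$ be the last point of this interval with $a(x_0)\ge\bar a$. Since $a(x_*)\le\bar a$, we have $a(x_0)=\bar a$.

Agents with $r_k>x_0$ contribute nothing to $S$. For the others,
$$C(a_k)-C(\bar a)\le\int_{r_k}^{x_0}C'(a)\,(-a')_+\,dx.$$
Summing over agents gives
$$S\le\int_{r_1}^{x_0}M\,C'(a)\,(-a')_+\,dx. \tag{14}$$

Evaluate all quantities at $\gamma=0$, and put $\mu=M/N\in[0,1]$. Since $N$ is nondecreasing and $\rho\le1$, we have $\psi\ge\bar a/\Gamma\ge7/12$ on $[r_1,x_0]$. Thus $E\le E_0<8/3$ there. Also $a\le0.786\,\psi$. By (3),
$$\rho'=\kappa\mu\rho,\qquad E'=4\kappa\psi E(1-\mu),\qquad -a'=\Gamma\rho\kappa\psi\bigl(E-(1+E)\mu\bigr).$$
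Parts 2 and 3 of Lemma A.4 now give
$$M\,C'(a)\,(-a')_+\le0.65\,\Gamma\rho\kappa\,\psi\mu\bigl(E-(1+E)\mu\bigr)_+\le0.65\,\Gamma\,\bigl(\rho\,b(E)\bigr)'.$$
Since $\rho\le1$ and $b$ is nonnegative and increasing, integrating in (14) proves the claim.

By the table, (13) implies $4/3\le1.333+O(\log n/n)$. This is false for all sufficiently large $n$. For such $n$ the algorithm is never stuck, and Lemma 3.2 completes the proof. ∎

## B Omitted Proofs from Section 4

### B.1 Proof of Theorem 4.1

Define a continuous nonincreasing function $\varphi$ on $\mathbb R$ as follows. For $y\le8$, let $\varphi(y)=2-2y/15$. For $y\ge14$, let $\varphi(y)=0$. In between, interpolate linearly through the values in the table. The last two columns are used in Lemma B.1.

| $y$ | $\varphi(y)$ | $D(y)\ge$ | $(D'')_+/32$ on $(y-\frac12,y)$ is at most |
|---|---|---|---|
| 8 | 14/15 | .033 | |
| 8.5 | .810 | .008 | 0 |
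| 9 | .670 | .013 | 0 |
| 9.5 | .525 | .028 | .008 |
| 10 | .392 | .040 | .020 |
| 10.5 | .280 | .039 | .030 |
| 11 | .191 | .042 | .032 |
| 11.5 | .125 | .038 | .030 |
| 12 | .078 | .037 | .026 |
| 12.5 | .046 | .038 | .020 |
| 13 | .026 | .029 | .016 |
| 13.5 | .013 | .032 | .011 |
| 14 | 0 | .097 | .005 |

Put
$$H(y)=\int_y^\infty\varphi,\qquad u(y)=\min\{1,\;H(y-1)-H(y)\}\in[0,1].$$
The trapezoid rule is exact here and gives $H(9)=1.0055$. Hence $H(9.005)>1.002$.

**Lemma B.1.** For every real $y$, we have $y\varphi(y)\le\frac{15}2u(y)$.

*Proof.* For $y\le8$, we have $u(y)=1$ and $y(2-2y/15)\le15/2$. For $y\ge14$, the left side is zero.

For $8\le y\le14$, we have $\int_{y-1}^y\varphi\le\int_7^8\varphi=1$. So we must show that
$$D(y):=\frac{15}2\int_{y-1}^y\varphi-y\varphi(y)\ge0.$$
Between consecutive table entries, $D$ is quadratic, with
$$D''=\tfrac{15}2\bigl(\varphi'(y)-\varphi'(y-1)\bigr)-2\varphi'(y).$$
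On an interval of length $\frac12$, a quadratic is at least its smaller endpoint value minus $(D'')_+/32$. The table shows that this is nonnegative on every interval. ∎

**The adversary.** The first good is worth $1$ to everyone. Its recipient values all later goods at $0$. Each of the other $n-1$ agents is *active* and starts with budget $y_i=9.005$. While all budgets are below $14$, the adversary repeats these steps:

1. Present a good worth $u(y_i)$ to each active agent $i$.
2. If the recipient is active, subtract $1$ from her budget.
3. Multiply every other active agent's budget by $1+\frac1{9n}$.

Budgets may become negative. All values lie in $[0,1]$ and the first good has value $1$, so the predictions are perfect.

**The invariant.** Let $G'$ be the set of goods presented so far. For an active agent $i$, put
$$\sigma_i=1+v_i(A_i)-\frac5{6n}v_i(G').$$
We claim that $\sigma_i\le H(y_i)-0.002$ at all times. This holds after the first good, since $\sigma_i\le1$.

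If $i$ receives a good, then $\sigma_i$ rises by at most $u(y_i)\le H(y_i-1)-H(y_i)$.

Otherwise $\sigma_i$ falls by $\frac5{6n}u(y_i)$. If $y_i<0$, then $H(y_i)$ does not fall. If $y_i\ge0$, then by Lemma B.1 it falls by at most
$$\frac{y_i\varphi(y_i)}{9n}\le\frac5{6n}u(y_i).$$
So the invariant is preserved in every case.

**Termination.** Let $Z=\sum_i y_i-9n-14$, where the sum is over active agents. Initially $Z=0.005n-23.005>0$. In each round the recipient, if active, has budget below $14$. So $Z$ increases by at least
$$\frac{\sum_i y_i-14}{9n}-1=\frac Z{9n}.$$
Thus $Z$ grows geometrically, and some budget $y_i$ reaches $14$ after finitely many rounds.

At that point $H(y_i)=0$, so $\sigma_i<0$. That is,
$$v_i(A_i)+1<\frac56\cdot\frac{v_i(G)}n.$$
Agent $i$ did not receive the first good, so $A_i\ne G$. No good is worth more than $1$ to her. Hence the allocation is not $\frac56$-PROP1. ∎
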